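\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\system}{\textit{Heimdall}\xspace}
\newcommand{\odin}{\textit{Odin}\xspace}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\PP}{\mathbb P}

\title{Heimdall: End-to-End SLA Decomposition with Finitely Many Violations for Almost Every Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The end-to-end Service Level Agreement (SLA) of a network slice must be split among domains whose latency and cost functions are unknown. The \odin algorithm of Cheng et al.\ learns such a split with regret and hard constraint violation $\tO(\gamma_N\sqrt N)$ in $N$ rounds, where $\gamma_N$ is the information gain of the kernel. We show that the factor $\sqrt N$ in the violation is needed only for a set of SLA targets of measure zero. Our algorithm, \system, retains the rates of \odin for every feasible target and has violation $\tO(\gamma_N)$ for almost every target. If $\gamma_N=O(N^\alpha)$ with $\alpha<1/3$, then for almost every target it violates the SLA in only finitely many rounds, with high probability. For Mat\'ern-$\nu$ kernels it also attains the optimal regret $\tO(N^{(\nu+1)/(2\nu+1)})$. It needs no safe initial decision, Slater constant, or convexity. The only added assumption is a standard covering condition on the kernel. Lower bounds show that the threshold $1/3$ is sharp, that the violation bound is tight up to logarithms for $\nu\le1$, and that exceptional targets exist.
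\end{abstract}

\section{Introduction}
A network slice crosses access, transport, and core domains, each run by its own orchestrator. The tenant is promised a single end-to-end (E2E) figure, such as a latency of at most $L$.

\noindent\textbf{End-to-End SLA decomposition:}
The E2E orchestrator must turn $L$ into domain-level targets that meet the SLA at least cost. Cheng et al.~\cite{odin} model this task as a kernelized bandit with an unknown constraint. Their main theorem bounds both the regret and the cumulative hard violation of their algorithm \odin by $\tO(\gamma_N\sqrt N)$. This allows the SLA to be missed by a shrinking amount in every round. A sharper worst-case analysis cannot close that gap, because some targets force polynomial violation (Theorem~\ref{thm:lower}(b)).

We ask how many targets are of this kind. We fix arbitrary latency and cost functions, vary only the number $L$, and prove that the hard targets form a null set.

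\subsection{Challenges}
\textbf{Safe decisions may be expensive:}
Without convexity, the optimal cost can jump when $L$ is tightened slightly. The learner does not know whether its target lies near such a jump.

\noindent\textbf{The boundary must be learned from inside:}
Low regret requires ever more accurate estimates at decisions whose latency is close to $L$. Trying these decisions causes violations. The feasible region may be disconnected, so a safe decision carrying the same information need not lie nearby, and need not be cheap.

\subsection{Contributions}
\noindent\textbf{A smaller violation at the same regret rate:}
Theorem~\ref{thm:main} and its corollaries give the rates in Table~\ref{tab}. The main tool is a counting argument (Lemma~\ref{lem:sweep}). As the target increases, only a few of its values bring in a near-optimal decision that cannot be predicted from decisions that were near-optimal at lower values. Those earlier decisions are safe, and on average over targets they are cheap.

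\noindent\textbf{A reduction that keeps worst-case guarantees:}
\system takes any algorithm as a fallback and inherits its bounds, up to restarts and an explicit overhead. For almost every nontrivial target it calls the fallback only finitely often.

\noindent\textbf{Lower bounds:}
For Mat\'ern kernels with $\nu\le1$ we determine the trade-off between regret and almost-everywhere violation up to logarithms. We also show that, uniformly over kernels, our finite-time violation bound is incompatible with regret $\tO(\sqrt{N\gamma_N})$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
&\multicolumn{2}{c}{Regret and violation, every $L$}&Violation, almost every $L$\\
Kernel&\odin~\cite{odin}&\system&\system\\
\midrule
General&$\gamma_N\sqrt N$&$\gamma_N\sqrt N$&$\gamma_N$\\
Linear, squared exponential&$\sqrt N$&$\sqrt N$&finitely many rounds\\
Mat\'ern, $\nu>1$&$N^{\frac{2\nu+3}{4\nu+2}}$&$N^{\frac{\nu+1}{2\nu+1}}$&finitely many rounds\\
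Mat\'ern, $\nu\le1$&$N^{\frac{2\nu+3}{4\nu+2}}$&$N^{\frac{\nu+1}{2\nu+1}}$&$N^{\frac1{2\nu+1}}$ (tight)\\
\bottomrule
\end{tabular}
\caption{Growth in $N$ up to logarithms, for fixed norm bounds and fixed positive noise levels.}\label{tab}
\end{table}

\section{Background and Related Work}
\subsection{Black-Box Optimization}
Without constraints, optimistic Gaussian process (GP) algorithms have regret $\tO(\gamma_N\sqrt N)$~\cite{srinivas,chowdhury}. Elimination with fixed-design confidence intervals gives $\tO(\sqrt{N\gamma_N})$ under discretization conditions~\cite{li}, and nearly matching lower bounds appear in~\cite{scarlett,ma}. On an interval, $\gamma_N$ is polylogarithmic for linear and squared exponential kernels~\cite{srinivas}, and $\tO(N^{1/(2\nu+1)})$ for Mat\'ern-$\nu$ kernels~\cite{vakiligain}. The minimax Mat\'ern regret is $N^{(\nu+1)/(2\nu+1)}$ up to logarithms.

\subsection{Related Work}
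\textbf{Constrained Bayesian optimization:}
The closest results are those of Xu et al.~\cite{xu}, on which \odin is based, and of Guo et al.~\cite{guo}. Both give $\tO(\gamma_N\sqrt N)$ regret and hard violation. Zhou and Ji~\cite{zhou} bound the soft violation, in which rounds may cancel, under Slater's condition.

\noindent\textbf{Safe exploration:}
Safe GP methods~\cite{sui,amani} avoid all violations but require a known safe set. Without one, Chen et al.~\cite{chen} obtain logarithmic violation for finitely many arms, where gaps are available. For linear bandits over unknown polytopes, Gangrade et al.~\cite{gangrade} obtain polylogarithmic regret and $\tO(\sqrt N)$ violation, which becomes polylogarithmic if a fixed tolerance is allowed. Our result allows continuous decisions, infinite-dimensional kernels, and zero tolerance.

\noindent\textbf{SLA decomposition:}
Kobayashi et al.~\cite{kobayashi} study online decomposition with contexts and cumulative resource budgets. Their constraints are long-term ones, whereas we keep the per-round constraint of~\cite{odin}.

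\noindent\textbf{Borrowed techniques:}
We use phased elimination~\cite{li} and fixed-design intervals~\cite{vakilisimple}. Sampling one set to learn another is the idea of transductive design~\cite{fiez} and of safe-set expansion~\cite{sui}. Our dimension $d_n$ is a variant of the eluder dimension~\cite{russo}. The fact that almost every perturbation of an inequality constraint gives a calm problem goes back to Clarke~\cite{clarke}. Separate models on small cells appear in~\cite{janz,liu}, and our Mat\'ern lower bounds adapt the bump construction of~\cite{scarlett}.

\section{System Design and Problem Formulation}
\subsection{Overview}
We keep the architecture of~\cite{odin}. In each round the E2E orchestrator sends one target to each of $D$ domains. Each domain answers with noisy measurements of its latency and cost.

\subsection{Problem Formulation}
A decomposition is a point $x=(x^1,\dots,x^D)\in\cY^D$, where $\cY\subseteq[0,\infty)$. Domain $i$ has an unknown latency function $f^i$ and cost function $g^i$. The benchmark is
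\[
g_*(L):=\inf\Big\{\sum_{i=1}^D g^i(x^i):\ \sum_{i=1}^D f^i(x^i)\le L\Big\}.
\]

\begin{assumption}
The target $L$ is feasible: some $x$ satisfies $\sum_i f^i(x^i)\le L$.
\end{assumption}

\begin{assumption}
All functions lie in the reproducing kernel Hilbert space (RKHS) of a known kernel $k$ on $\cY$ with $k(y,y)\le1$. They satisfy $\|f^i\|_k\le B^{i,f}$ and $\|g^i\|_k\le B^{i,g}$ for known positive bounds.
\end{assumption}

\begin{assumption}\label{as:net}
Let $\phi(y):=k(y,\cdot)$. There is $c_0\ge1$ such that, for all $\theta\in(0,1]$, the set $\cY$ has a $\theta$-net of at most $(2/\theta)^{c_0}$ points in the distance $\|\phi(y)-\phi(y')\|_k$.
\end{assumption}

\begin{remark}
Only Assumption~\ref{as:net} is absent from~\cite{odin}. It holds for every H\"older continuous kernel on a bounded interval, including all kernels named in Table~\ref{tab}. It also holds for every kernel on $J\ge2$ points, with $c_0=\log_2J$.
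\end{remark}

\subsection{Formulation for Online Learning}
For decisions $x_1,x_2,\dots$, the regret and the hard violation are
\[
R_N:=\sum_{t=1}^N\Big(\sum_i g^i(x_t^i)-g_*(L)\Big),\qquad
V_N:=\sum_{t=1}^N\Big(\sum_i f^i(x_t^i)-L\Big)^+.
\]
Our upper bounds hold for the larger quantity $R_N^+$, which sums the positive parts of the terms of $R_N$. Our lower bounds only assume a bound on $R_N$.

\textbf{Sampling heterogeneity:}
A round lasts $\tau^{\mathrm{DM}}$ time units. During it, domain $i$ returns $\tau^{\mathrm{DM}}/\tau^i$ samples with independent, centered, $R^{i,f}$- and $R^{i,g}$-sub-Gaussian noise. We use their averages, whose parameters are $\bar R^{i,\bullet}:=R^{i,\bullet}\sqrt{\tau^i/\tau^{\mathrm{DM}}}$ for $\bullet\in\{f,g\}$. Bounds over a time window $T$ follow by taking $N=T/\tau^{\mathrm{DM}}$ and multiplying by $\tau^{\mathrm{DM}}$.

\textbf{Normalization:}
Put $b^\bullet:=2\sum_i(B^{i,\bullet}+\bar R^{i,\bullet})$ and
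\[
F(x):=\frac12+\frac1{b^f}\sum_if^i(x^i),\qquad G(x):=\frac12+\frac1{b^g}\sum_ig^i(x^i),\qquad \ell:=\frac12+\frac L{b^f}.
\]
Then $F$ and $G$ take values in $[0,1]$. Feasible targets have $\ell\ge0$, and no violation is possible if $\ell\ge1$. With the convention $\inf\emptyset=1$, the value function
\[
v(u):=\inf\{G(x):F(x)\le u\}
\]
is nonincreasing from $\mathbb R$ to $[0,1]$. We write $|E|$ for Lebesgue measure. The notation $\tO$ hides polynomials in $\ln(2N)$, $\ln(2D/\delta)$ and $c_0$, where $\delta$ is the failure probability. For Mat\'ern kernels it also hides constants depending on the kernel.

\section{Gaussian Process Surrogate Model}
\subsection{Learning the Unknown Functions}
Let $Y=(y_1,\dots,y_p)$ be a list in $\cY$, with repetitions allowed, kernel matrix $K_Y$, and observations $o_1,\dots,o_p$. Put $\Sigma_Y:=\mathrm{Id}+\sum_t\phi(y_t)\otimes\phi(y_t)$. The GP mean and variance with unit regularizer are
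\[
\mu_Y(y)=\Big\langle\phi(y),\Sigma_Y^{-1}\sum_to_t\phi(y_t)\Big\rangle,\qquad
\sigma_Y^2(y)=\langle\phi(y),\Sigma_Y^{-1}\phi(y)\rangle.
\]
Thus $\sigma_Y(y)$ is at most $1$, is $1$-Lipschitz in $\phi(y)$, and decreases as $Y$ grows.

Let $I(Y):=\frac12\ln\det(\mathrm{Id}+K_Y)$. By the matrix determinant lemma,
\begin{equation}\label{eq:gain}
\text{appending $n$ copies of $y$ to $Y$ raises $I$ by }\tfrac12\ln\big(1+n\sigma_Y^2(y)\big).
\end{equation}
For $C\subseteq\cY$, let $\gamma_p(C)$ be the supremum of $I(Y)$ over lists of length $p$ in $C$. Put $\gamma_p:=\gamma_p(\cY)$ and $\bar\gamma_p:=1+\gamma_p$. Since variances decrease, \eqref{eq:gain} gives $\gamma_{2p}\le2\gamma_p$.

\subsection{Dimension at a Given Accuracy}
Let $Y^n$ be the list $Y$ with every entry repeated $n$ times. We say that $Y$ \emph{$n$-resolves} $y$ if $\sigma_{Y^n}(y)\le3/\sqrt n$. Let $d_n(C)$ be the greatest length of a sequence in $C$ in which no term is $n$-resolved by the list of its predecessors.

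\begin{lemma}\label{lem:dim}
The number $d_n(C)$ is finite and nondecreasing in $n$. Every integer $0\le q\le d_n(C)$ satisfies $q\le\gamma_{nq}(C)$.
\end{lemma}
\begin{proof}
If $y'\in Y$, then $\sigma_{Y^n}(y')\le n^{-1/2}$, so $Y$ resolves every point within distance $2n^{-1/2}$ of $y'$. Hence $d_n(C)$ is at most the size of an $n^{-1/2}$-net. Monotonicity holds because
\[
n\sigma_{Y^n}^2(y)=\Big\langle\phi(y),\Big(n^{-1}\mathrm{Id}+\sum_t\phi(y_t)\otimes\phi(y_t)\Big)^{-1}\phi(y)\Big\rangle
\]
is nondecreasing in $n$. Finally, by \eqref{eq:gain}, each of the first $q$ terms of the sequence, repeated $n$ times, raises $I$ by more than $\frac12\ln10>1$.
\end{proof}

\begin{lemma}\label{lem:matern}
Let $k$ be a Mat\'ern-$\nu$ kernel on $[0,1]$. There are constants $r,c$ such that, for every $n\ge1$, each cell $C$ of the partition of $[0,1]$ into $M_n:=\lceil cn^{1/(2\nu)}\rceil$ equal intervals satisfies
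\[
\gamma_p(C)\le r\ln(1+p)+\frac p{8n}\quad\text{for all }p,\qquad\text{and}\qquad d_n(C)=O(\ln(2n)).
\]
\end{lemma}
\begin{proof}
The kernel has an even spectral density $\Lambda$ with $\Lambda(\omega)\le c_1|\omega|^{-2\nu-1}$. We may take $\phi(y)$ to be $\omega\mapsto e^{\mathrm i\omega y}$ in $L^2(\Lambda)$, viewed as a real Hilbert space. Let $C$ have length $h$ and contain $y_0$, and put $r=\lfloor\nu\rfloor+1$. Consider the span of the $r$ functions $(\mathrm i\omega)^je^{\mathrm i\omega y_0}\mathbf 1\{|\omega|\le1/h\}$ with $0\le j<r$. By Taylor's formula, for $y\in C$ the squared distance from $\phi(y)$ to this span is at most
\[
\int\min\{1,|\omega h|^{2r}\}\Lambda(\omega)\,d\omega\le c_2h^{2\nu}.
\]
For a list $Y$ of length $p$ in $C$, orthogonal projection therefore gives $K_Y=K_1+K_2$ with both terms positive semidefinite, $\operatorname{rank}K_1\le r$, $\operatorname{tr}K_1\le p$, and $\operatorname{tr}K_2\le c_2ph^{2\nu}$. Hence
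\[
2I(Y)\le\ln\det(\mathrm{Id}+K_1)+\operatorname{tr}K_2\le r\ln(1+p)+c_2ph^{2\nu}.
\]
Taking $c$ large proves the first claim. Lemma~\ref{lem:dim} then gives $d\le r\ln(1+nd)+d/8$ for $d=d_n(C)$, which proves the second.
\end{proof}

\section{Algorithm Design and Theoretical Analysis}
\subsection{Algorithm Overview}
\system works in epochs. Within an epoch it refines its estimates in phases of increasing accuracy, and then commits to a decision known to meet the SLA. It plays a batch of exploratory decisions only after checking that the batch fits a regret budget and a violation budget. If it cannot proceed, it calls the fallback.

\textbf{Parameters:}
Put $\eps_j:=2^{-j}$ for all integers $j$. For $s\ge1$ put $n_s:=As4^s$, where $A$ is the least positive integer such that
\begin{equation}\label{eq:A}
As\ge50\ln\big(8D4^s(2\sqrt{n_s})^{c_0}/\delta\big)\quad\text{for all }s\ge1.
\end{equation}
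Thus $A=O(\ln(2D/\delta)+c_0\ln(2c_0))$. Choose finite partitions $\mathcal P_s$ of $\cY$ and nondecreasing integer sequences $1\le\Delta_s\le\Gamma_s$ with
\[
\Delta_s\ge\sum_{C\in\mathcal P_s}d_{n_s}(C),\qquad \Gamma_s\ge\sum_{C\in\mathcal P_s}d_{n_s}(C)^2,
\]
and set $\Delta_0:=0$. Fix $\rho\ge8$. For epoch $m$, let $\kappa_m$ be the least power of two that is at least $\rho m^4$. Let $S_m$ be the largest $s$ with $n_s\Gamma_s\le2^m$, or $0$ if there is none. Then $S_m\le m$ and $S_m\uparrow\infty$. None of these parameters depends on $L$ or on a horizon.

\textbf{State:}
The algorithm keeps intervals $[\underline F(x),\overline F(x)]$ and $[\underline G(x),\overline G(x)]$. They start as $[0,1]$, only shrink, and are carried across epochs. Let $w(x)$ be the larger of their two lengths. Call $x$ \emph{certified} if $\overline F(x)\le\ell$. With $\kappa=\kappa_m$ and the current intervals, define
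\begin{gather*}
\underline v:=\inf\{\underline G(x):\underline F(x)\le\ell\},\qquad
\overline v:=\inf\{\overline G(x):\overline F(x)\le\ell\},\\
\cA_j:=\{x:\underline F(x)\le\ell+\eps_j,\ \underline G(x)\le\overline v+\kappa\eps_j\},\qquad
U_s:=\{x\in\cA_s:w(x)>\eps_s\}.
\end{gather*}
If all intervals are valid, meaning that they contain the true values, then $\underline v\le v(\ell)\le\overline v$.

\textbf{Batches:}
For a list $Z$ of decompositions, let $Z^i$ be the list of their $i$th coordinates. In phase $s$, we say that $Z$ \emph{covers} a set $U$ if $Z^i$ $n_s$-resolves $x^i$ for all $x\in U$ and all $i$. The list is \emph{admissible} if it has at most $D\Delta_s$ entries, covers $U_s$, and satisfies
\begin{equation}\label{eq:budget}
\sum_{z\in Z}\big(\overline G(z)-\underline v\big)^+\le\kappa^2\eps_s\Gamma_s,\qquad
\sum_{z\in Z}\big(\overline F(z)-\ell\big)^+\le\kappa\eps_s^2\Delta_s.
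\end{equation}
A batch plays every entry $n_s$ times. Let $[y]$ be a nearest point to $y$ in a fixed $n_s^{-1/2}$-net from Assumption~\ref{as:net}. We estimate $f^i(y)$ and $g^i(y)$ by the GP means at $[y]$, computed from this batch alone. Substituting these estimates into the definitions of $F$ and $G$ gives $\hat F$ and $\hat G$.

\begin{algorithm}[t]
\caption{\system}\label{alg}
\begin{algorithmic}[1]
\FOR{epoch $m=1,2,\dots$}
\FOR{phase $s=1,\dots,S_m$}
\STATE If $U_s=\emptyset$, the phase is complete; go to the next phase.
\STATE If no admissible list exists, leave the inner loop.
\STATE Choose an admissible list, with all entries certified if possible, and play its batch.
\STATE For $x\in U_s$, intersect its intervals with $\hat F(x)\pm\eps_s/2$ and $\hat G(x)\pm\eps_s/2$. The phase is complete.
\ENDFOR
\IF{all $S_m$ phases are complete and some certified $z$ has $\overline G(z)-\underline v\le\kappa_m\eps_{S_m}$}
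\STATE Play $z$ for $2^m$ rounds.
\ELSE
\STATE Run a fresh copy of the fallback for $2^m$ rounds.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the procedure. If an intersection is ever empty, some interval was invalid, and the algorithm may continue arbitrarily. Until then, two properties hold by construction.
\begin{itemize}
\item[(P1)] Once phases $1,\dots,s-1$ of an epoch are complete, $w\le\eps_j$ on $\cA_j$ for every integer $j\le s-1$. This is trivial for $j\le0$. For $j\ge1$ it holds at the end of phase $j$, and both $\cA_j$ and $w$ only shrink during the epoch.
\item[(P2)] If phase $s$ is completed in an epoch with $\kappa_m\eps_s\ge1$, then $U_s=\emptyset$ in all later epochs. Indeed, the cost condition in $\cA_s$ is then vacuous, so from then on $\underline F(x)\le\ell+\eps_s$ implies $w(x)\le\eps_s$.
\end{itemize}

\textbf{Computation and communication:}
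The messages are the same as in~\cite{odin}. The interval endpoints are constant on the cells of a finite partition determined by the nets, so each choice in lines 5 and 9 can be made from a fixed finite menu. We make no claim about running time.

\subsection{Theoretical Analysis}
We begin with the validity of the intervals.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta/2$, all intervals ever formed by Algorithm~\ref{alg} are valid.
\end{lemma}
\begin{proof}
Condition on the history before a batch of phase $s$, and write $n=n_s$. The design $Y=(Z^i)^n$ is now fixed. With noise terms $\xi_t$ and $a_t=\langle\phi(y),\Sigma_Y^{-1}\phi(y_t)\rangle$,
\[
\mu_Y(y)-f^i(y)=-\langle\phi(y),\Sigma_Y^{-1}f^i\rangle+\sum_ta_t\xi_t.
\]
The first term has absolute value at most $B^{i,f}\sigma_Y(y)$, and $\sum_ta_t^2\le\sigma_Y^2(y)$. The same applies to $g^i$.

Let $\beta=\sqrt{As}/5\ge1$. Apply the sub-Gaussian tail bound to all $2D$ functions at all net points. By \eqref{eq:A}, with probability at least $1-\delta4^{-s}/2$, each of these errors is at most $(B^{i,\bullet}+\beta\bar R^{i,\bullet})\sigma_Y(y)$. For $x\in U_s$ we have $\sigma_Y([x^i])\le4/\sqrt n$, and moving from $x^i$ to $[x^i]$ changes the function by at most $B^{i,\bullet}/\sqrt n$. So the estimate at $x^i$ has error at most
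\[
5\beta(B^{i,\bullet}+\bar R^{i,\bullet})/\sqrt n=\eps_s(B^{i,\bullet}+\bar R^{i,\bullet}).
\]
Summing over $i$ shows that $\hat F$ and $\hat G$ have error at most $\eps_s/2$ on $U_s$.

Fewer than $2^s$ epochs have $\kappa_m\eps_s<1$. By (P2), the first invalid interval must therefore come from one of the first $2^s$ batches of phase $s$, for some $s$. This has probability at most $\sum_{s\ge1}2^s\delta4^{-s}/2=\delta/2$.
\end{proof}

Next we discard the targets near which the optimal cost changes too fast. Call $\ell$ \emph{$\kappa$-regular} if $|v(u)-v(\ell)|\le\kappa|u-\ell|/8$ for all $u\in\mathbb R$.

\begin{lemma}[Regular targets]\label{lem:reg}
The targets that are not $\kappa$-regular lie in a set of measure at most $48/\kappa$.
\end{lemma}
\begin{proof}
The Stieltjes measure $-dv$ has mass at most $1$. If $\ell$ is not regular, this measure gives some interval $[\ell-h,\ell+h]$ mass greater than $\kappa h/8$. Its centered maximal function then exceeds $\kappa/16$ at $\ell$. By the Hardy--Littlewood inequality, the maximal function of a measure of mass at most $1$ exceeds $t$ on a set of measure at most $3/t$.
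\end{proof}

For the next two lemmas fix $s\ge1$ and $\kappa\ge8$, and write $\eps=\eps_s$. Define the deterministic sets of nearly optimal decisions at level $u$, and the rounded target, by
\[
\cT(u):=\{x:F(x)\le u+4\eps,\ G(x)\le v(u)+2\kappa\eps\},\qquad \ell_\eps:=\eps\lfloor\ell/\eps\rfloor.
\]
The first lemma shows that the algorithm can already certify the decisions at levels sufficiently below $\ell$.

\begin{lemma}[Certificates]\label{lem:cert}
Suppose that all intervals are valid, that $\ell$ is $\kappa$-regular, and that phases $1,\dots,s-1$ are complete in an epoch with $\kappa_m=\kappa$. Then:
\begin{itemize}
\item[(i)] $U_s\subseteq\cT(\ell_\eps)$.
\item[(ii)] If $u\le\ell$ and $z\in\cT(u)$, then $\overline G(z)-\underline v\le\kappa\max\{\ell-u,16\eps\}$ and $\overline F(z)\le\ell+12\eps$. If also $\ell-u\ge16\eps$, then $z$ is certified.
\item[(iii)] If $\ell>\inf F+\eps_{s-1}$, some certified $z$ has $\overline G(z)-\underline v\le\kappa\eps_{s-1}$.
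\end{itemize}
\end{lemma}
\begin{proof}
By (P1), $w\le2\eps$ on $\cA_{s-1}$. We first show that
\begin{equation}\label{eq:value}
v(\ell)-\kappa\eps/2\le\underline v\le\overline v\le v(\ell)+\kappa\eps/2.
\end{equation}
Let $\underline F(x)\le\ell$. If $x\notin\cA_{s-1}$, then $\underline G(x)>\overline v\ge v(\ell)$. Otherwise $F(x)\le\ell+2\eps$, and regularity gives
\[
\underline G(x)\ge v(\ell+2\eps)-2\eps\ge v(\ell)-\kappa\eps/4-2\eps\ge v(\ell)-\kappa\eps/2.
\]
This proves the lower bound.

For the upper bound, note that $v(\ell-2\eps)\le v(\ell)+\kappa\eps/4$. If no $z$ has $F(z)\le\ell-2\eps$, then $\overline v\le1=v(\ell-2\eps)$ and we are done. Otherwise take such a $z$ with $G(z)\le v(\ell-2\eps)+\eta$, where $0<\eta\le\kappa\eps$. Then $z\in\cA_{s-1}$, so $z$ is certified and $\overline G(z)\le v(\ell)+\kappa\eps/2+\eta$. Letting $\eta\to0$ proves \eqref{eq:value}. The same $z$ proves (iii).

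For (i), every $x\in U_s$ lies in $\cA_s\subseteq\cA_{s-1}$. Hence $F(x)\le\ell+3\eps\le\ell_\eps+4\eps$ and
\[
G(x)\le\overline v+\kappa\eps+2\eps\le v(\ell)+2\kappa\eps\le v(\ell_\eps)+2\kappa\eps.
\]

For (ii), let $W=\max\{\ell-u,16\eps\}$ and choose the integer $j$ with $W/4<\eps_j\le W/2$. Then $j<s$ and $F(z)\le\ell+4\eps\le\ell+\eps_j$. By regularity,
\[
G(z)\le v(\ell)+\kappa W/8+2\kappa\eps\le v(\ell)+\kappa W/4\le\overline v+\kappa\eps_j.
\]
So $z\in\cA_j$, and (P1) gives $w(z)\le W/2$. With \eqref{eq:value}, this yields
\[
\overline G(z)-\underline v\le\kappa W/4+W/2+\kappa\eps/2\le\kappa W.
\]
Finally, $\overline F(z)\le u+4\eps+W/2$. This is at most $\ell$ if $\ell-u\ge16\eps$, and at most $\ell+12\eps$ otherwise.
\end{proof}

The second lemma is deterministic. It shows that, for most targets, the decisions at level $\ell_\eps$ are covered by decisions at levels that are safely below $\ell$ but not far below it.

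\begin{lemma}[Sweep]\label{lem:sweep}
There are step functions $P,Q\ge0$ on $[0,1)$ that depend on $\kappa$ only through the family $(\cT(u))_u$ and satisfy
\[
\int_0^1P\le49Ds\eps\Gamma_s,\qquad\int_0^1Q\le16D\eps\Delta_s,
\]
with the following property. For each $\ell\in[0,1)$, some list $Z$ with at most $D\Delta_s$ entries covers $\cT(\ell_\eps)$. Each entry $z$ has a label $u_z\le\ell$ with $z\in\cT(u_z)$, and
\[
\sum_{z\in Z}\max\{\ell-u_z,16\eps\}\le P(\ell),\qquad\#\{z\in Z:\ell-u_z<16\eps\}=Q(\ell).
\]
\end{lemma}
\begin{proof}
Fix a domain $i$ and a cell $C\in\mathcal P_s$, and put $d=d_{n_s}(C)$. For each $W\in\{\eps,2\eps,4\eps,\dots,1\}$, divide $[0,1)$ into $1/W$ half-open windows of length $W$.

In each window, start with an empty list and visit the multiples $u$ of $\eps$ in increasing order. At level $u$, while some $z\in\cT(u)$ has $z^i\in C$ that is not $n_s$-resolved by the $i$th coordinates of the list, append such a $z$ with label $u$. By the definition of $d$, at most $d$ entries are appended in the whole window. This construction does not involve $\ell$.

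Let $Z_W(\ell)$ consist of the entries with label at most $\ell$ in the window containing $\ell$. That window also contains $\ell_\eps$. Hence the $i$th coordinates of $Z_W(\ell)$ resolve $x^i$ whenever $x\in\cT(\ell_\eps)$ and $x^i\in C$.

Let $q_W(\ell)$ count the entries of $Z_W(\ell)$ with $\ell-u_z<16\eps$. All windows together contain at most $d/W$ entries, and an entry is counted only for $\ell\in[u_z,u_z+16\eps)$. Therefore
\begin{equation}\label{eq:q}
\int_0^1q_W\le16\eps d/W.
\end{equation}

Let $W_*(\ell)$ be the least $W$ with $q_W(\ell)=0$, or $1$ if there is none. If $W_*(\ell)=W>\eps$, then $q_{W/2}(\ell)\ge1$. By \eqref{eq:q}, this happens on a set of measure at most $32\eps d/W$. There are $s$ values $W>\eps$, so
\[
\int_0^1W_*\le\eps+32s\eps d.
\]
We use the list $Z_{W_*(\ell)}(\ell)$. It has at most $d$ entries, all with $\ell-u_z\le W_*(\ell)$. Put $P_{i,C}=d(W_*+16\eps)$ and $Q_{i,C}=q_{W_*}$. Then
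\[
\int_0^1P_{i,C}\le17\eps d+32s\eps d^2\le49s\eps d^2.
\]
Also $Q_{i,C}$ vanishes unless $W_*=1$, so $Q_{i,C}\le q_1$ and $\int_0^1Q_{i,C}\le16\eps d$. Concatenate the lists and sum these functions over all $i$ and $C$.
\end{proof}

The last lemma supplies the fallback. Fix a horizon $H$, a failure probability $\delta'$, a partition of $\cY$ into $M$ cells, and a threshold $\vartheta\ge0$. Keep separate GPs for each domain and cell. Store an observation only if the current variance at its point is at least $\vartheta$. Let $\bar I$ bound $I(Y)$ for every list that can be stored, and put $\beta=\sqrt{2\bar I+2\ln(2DM/\delta')}$.

In each round, form the lower confidence bounds $\mu-(B^{i,\bullet}+\beta\bar R^{i,\bullet})\sigma$. Among the decisions whose summed latency bound is at most $L$, minimize the summed cost bound to within $b^g/H$. For $M=1$ and $\vartheta=0$ this is the rule of \odin, and the argument below is that of~\cite{xu,odin}.

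\begin{lemma}[Fallback]\label{lem:fall}
With probability at least $1-\delta'$, this rule satisfies
\[
\max\{R_H^+/b^g,\ V_H/b^f\}\le1+\beta\sqrt{H(H\vartheta+4M\bar I)}.
\]
Up to logarithms, the right side is $\bar\gamma_H\sqrt H$ for $M=1$ and $\vartheta=0$. For Mat\'ern kernels it can be made $H^{(\nu+1)/(2\nu+1)}$.
\end{lemma}
\begin{proof}
We use the self-normalized bound of~\cite[Chapter~3]{abbasi}. For predictably chosen points and conditionally $R$-sub-Gaussian noise, with probability at least $1-p$, at all times and for all $y$,
\[
|f(y)-\mu_Y(y)|\le\Big(\|f\|_k+R\sqrt{2I(Y)+2\ln(1/p)}\Big)\sigma_Y(y).
\]
Storage decisions are predictable, so this applies to all $2DM$ models with $p=\delta'/(2DM)$. Every feasible decision then passes the latency test.

Let $\sigma_t^i$ be the standard deviation at $x_t^i$ before round $t$. The violation in that round is at most $2\beta\sum_i(B^{i,f}+\bar R^{i,f})\sigma_t^i$. The regret is at most $b^g/H$ plus the same expression with $g$ in place of $f$. By \eqref{eq:gain}, a stored observation raises $I$ by at least $(\sigma_t^i)^2/4$. Thus $\sum_t(\sigma_t^i)^2\le H\vartheta+4M\bar I$, and Cauchy--Schwarz gives the bound.

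For $M=1$ and $\vartheta=0$, take $\bar I=\gamma_H$. For Mat\'ern kernels, take $n=\lceil H^{2\nu/(2\nu+1)}\rceil$, $M=M_n$, and $\vartheta=1/n$. A stored list of length $p$ has $I\ge p/(4n)$, so Lemma~\ref{lem:matern} gives $I\le r\ln(1+H)+I/2$. Hence $\bar I=2r\ln(1+H)$ suffices. Both $H\vartheta$ and $M$ are $O(H^{1/(2\nu+1)})$.
\end{proof}

We can now state the main result, for an arbitrary fallback. Assume that on every feasible instance its run of $2^m$ rounds has $R^+_{2^m}\le\mathsf R_m$ and $V_{2^m}\le\mathsf V_m$ with probability at least $1-\delta/(4m^2)$.

\begin{theorem}[Main Theoretical Guarantee]\label{thm:main}
Fix the functions $f^i,g^i$. There are deterministic sets $E_m\subseteq[0,1)$ with $|E_m|\le300D/(\rho m^2)$ for which the following holds. For $\ell<1$, let
\[
\cM(\ell):=\{m:\ \ell\in E_m\ \text{ or }\ \ell\le\inf F+\eps_{S_m}\}.
\]
For $\ell\ge1$, let $\cM(\ell)$ contain all epochs.
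\begin{itemize}
\item[(a)] For every feasible target, with probability at least $1-\delta$, for all $N$,
\begin{align*}
R_N^+&\le\sum_{m\le\log_2(2N)}\Big(3b^g\kappa_m^22^m\eps_{S_m}+\mathsf R_m\mathbf 1\{m\in\cM(\ell)\}\Big),\\
V_N&\le\sum_{m\le\log_2(2N)}\Big(b^fA\kappa_mm^2\Delta_{S_m}+\mathsf V_m\mathbf 1\{m\in\cM(\ell)\}\Big).
\end{align*}
\item[(b)] The set $\cM(\ell)$ is finite for almost every feasible $\ell<1$.
\item[(c)] Suppose $\sum_ss2^{-s}\Delta_s<\infty$. Then for almost every feasible target there is a deterministic $N_0<\infty$ such that, on the event in (a), $\sum_if^i(x_t^i)\le L$ for all $t>N_0$.
\end{itemize}
\end{theorem}

The bounds in the two corollaries hold with probability at least $1-\delta$, simultaneously for all $N$. The symbol $c_L$ denotes a finite deterministic constant that may depend on the instance, the target, and the parameters, but not on $N$.

\begin{corollary}[General kernels]\label{cor:gen}
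Take $\mathcal P_s=\{\cY\}$, $\Delta_s=\max\{1,d_{n_s}(\cY)\}$, and $\Gamma_s=\Delta_s^2$, with \odin as the fallback.
\begin{itemize}
\item[(a)] For every feasible target, $R_N^+=\tO(\rho^2b^g\bar\gamma_N\sqrt N)$ and $V_N=\tO(b^f\bar\gamma_N(\rho+\sqrt N))$.
\item[(b)] For every feasible $\ell$ outside a set of measure at most $500D/\rho$, $V_N=\tO(\rho b^f\bar\gamma_N^2)$.
\item[(c)] For almost every feasible target, $V_N\le c_L+\tO(\rho b^f\bar\gamma_N)$.
\item[(d)] If $\gamma_N=O(N^\alpha)$ with $0<\alpha<1/3$, the conclusion of Theorem~\ref{thm:main}(c) holds.
\end{itemize}
\end{corollary}

\begin{corollary}[Mat\'ern kernels]\label{cor:mat}
Let $k$ be Mat\'ern-$\nu$ on $[0,1]$, let $\zeta_0=\frac{\nu+1}{2\nu+1}$, and let $\zeta\in[\zeta_0,1)$. With $\rho=8$, the remaining parameters can be chosen so that:
\begin{itemize}
\item[(a)] For every feasible target, $R_N^+=\tO(b^gN^\zeta)$ and $V_N=\tO(b^fN^{\zeta_0})$.
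\item[(b)] For almost every feasible target, $V_N\le c_L+\tO(b^fN^{(1-\zeta)/\nu})$. The exponent is $\frac1{2\nu+1}$ when $\zeta=\zeta_0$.
\item[(c)] If $\nu>1$, the conclusion of Theorem~\ref{thm:main}(c) holds.
\end{itemize}
\end{corollary}

\begin{remark}
No prior is placed on the functions. The null set depends on them, but a target drawn from any density avoids it almost surely. Domain heterogeneity enters the rates through $b^f$ and $b^g$, which are sums over domains, as in~\cite{odin}.
\end{remark}

\begin{remark}
The constants $N_0$ and $c_L$ are not uniform in the target. Corollary~\ref{cor:gen}(b) is a finite-time statement with no such constant.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event that all intervals are valid and every fallback run meets its bounds. By Lemma~\ref{lem:conc}, its probability is at least $1-\delta/2-\sum_m\delta/(4m^2)\ge1-\delta$.

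\emph{The exceptional sets.}
Write $P_{s,\kappa}$ and $Q_{s,\kappa}$ for the functions of Lemma~\ref{lem:sweep}. With $\kappa=\kappa_m$, let $E_m$ consist of the $\ell\in[0,1)$ that lie in the set of Lemma~\ref{lem:reg} or satisfy, for some $s\le S_m$,
\[
P_{s,\kappa}(\ell)>\kappa\eps_s\Gamma_s\qquad\text{or}\qquad12Q_{s,\kappa}(\ell)>\kappa\eps_s\Delta_s.
\]
Markov's inequality gives
\[
|E_m|\le\frac1{\kappa_m}\Big(48+\sum_{s\le m}(49Ds+192D)\Big)\le\frac{300D}{\rho m^2}.
\]

Let $m\notin\cM(\ell)$, let $s\le S_m$, and suppose that phases $1,\dots,s-1$ are complete. By Lemma~\ref{lem:cert}(i), the list from Lemma~\ref{lem:sweep} covers $U_s$. By Lemma~\ref{lem:cert}(ii), its two sums in \eqref{eq:budget} are at most $\kappa P_{s,\kappa}(\ell)$ and $12\eps_sQ_{s,\kappa}(\ell)$. Since $\ell\notin E_m$, the list is admissible. Moreover,
\begin{equation}\label{eq:safe}
\text{if $Q_{s,\kappa}(\ell)=0$, all entries of this list are certified.}
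\end{equation}
By induction, all $S_m$ phases are completed. Lemma~\ref{lem:cert}(iii), with $s=S_m+1$, then supplies the decision for line 9. So the fallback runs only in epochs that belong to $\cM(\ell)$.

\emph{Part (a).}
Consider any epoch $m$, and write $S=S_m$ and $\kappa=\kappa_m$. Every batch obeys \eqref{eq:budget}, and $n_s\eps_s\Gamma_s$ at least doubles from one phase to the next. If $S\ge1$, the batches therefore contribute to $R_N^+/b^g$ at most
\[
\sum_{s\le S}\kappa^2n_s\eps_s\Gamma_s\le2\kappa^2n_S\eps_S\Gamma_S\le2\kappa^22^m\eps_S.
\]
They contribute to $V_N/b^f$ at most
\[
\sum_{s\le S}\kappa n_s\eps_s^2\Delta_s=\kappa A\sum_{s\le S}s\Delta_s\le\kappa Am^2\Delta_S.
\]
If $S=0$ there are no batches. Line 9 adds at most $\kappa2^m\eps_S$ to $R_N^+/b^g$ and causes no violation. Epoch $m$ lasts at least $2^m$ rounds, so round $N$ lies in an epoch with $2^m\le2N$. Summing over epochs proves (a).

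\emph{Part (b).}
Since $\sum_m|E_m|<\infty$, the Borel--Cantelli lemma shows that almost every $\ell$ lies in only finitely many $E_m$. Also $\eps_{S_m}\to0$, and all feasible targets but at most one exceed $\inf F$.

\emph{Part (c).}
We may assume $\ell<1$. Since $G-v(u)\le1$, the family $(\cT(u))_u$ of phase $s$ depends on $\kappa$ only through $\min\{2\kappa\eps_s,1\}$. As $\kappa\ge8$ ranges over powers of two, this number takes at most $s$ values. The functions $Q_{s,\kappa}$ are integer valued, so
\[
E_s':=\{\ell:Q_{s,\kappa_m}(\ell)\ne0\text{ for some }m\}\quad\text{satisfies}\quad|E_s'|\le16Ds2^{-s}\Delta_s.
\]
These measures are summable. By Borel--Cantelli and (b), for almost every feasible $\ell$ there are deterministic $s_0$ and $m_0$ such that
\[
\ell\notin E_s'\ \ (s>s_0),\qquad m\notin\cM(\ell)\ \ (m\ge m_0),\qquad S_{m_0}\ge s_0,\qquad\kappa_{m_0}\eps_{s_0}\ge1.
\]

Epoch $m_0$ completes phases $1,\dots,s_0$. By (P2), these phases play nothing in later epochs. In a later phase $s>s_0$, \eqref{eq:safe} provides an admissible list with all entries certified, so line 5 chooses such a list. Line 9 also plays a certified decision, and the fallback is not called. Hence no round after epoch $m_0$ violates the SLA. Each batch of epoch $m$ lasts at most $Dn_s\Delta_s\le D2^m$ rounds, so we may take $N_0=\sum_{m\le m_0}(1+Dm)2^m$.
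\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
If $s=S_m\ge1$, then $n_s\Delta_s\le2^m$. Lemma~\ref{lem:dim} therefore gives $\Delta_{S_m}\le\bar\gamma_{2^m}$.

Now let $s=S_m+1$, so that $n_s\Delta_s^2>2^m$, and let $q=\lfloor\gamma_{2^m}\rfloor+1$. If $n_sq^2\le2^m$, then $q<\Delta_s=d_{n_s}(\cY)$. Lemma~\ref{lem:dim} would give $q\le\gamma_{n_sq}\le\gamma_{2^m}$, a contradiction. Hence $n_s\bar\gamma_{2^m}^2>2^m$, and so
\begin{equation}\label{eq:res}
\eps_{S_m}\le2\sqrt{A(m+1)}\,\bar\gamma_{2^m}2^{-m/2}.
\end{equation}
Parts (a) and (c) follow from Theorem~\ref{thm:main}, Lemma~\ref{lem:fall}, and the bounds $\kappa_m\le2\rho m^4$ and $\gamma_{2N}\le2\gamma_N$.

For (b), remove $\bigcup_mE_m$ and $[\inf F,\inf F+1/\rho]$, whose total measure is at most $500D/\rho$. For the remaining feasible $\ell<1$, every $m\in\cM(\ell)$ has $\eps_{S_m}>1/\rho$. If also $2^m\le2N$, then \eqref{eq:res} gives $2^{m/2}=\tO(\rho\bar\gamma_N)$. Thus $\mathsf V_m=\tO(\rho b^f\bar\gamma_N^2)$.

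For (d), Lemma~\ref{lem:dim} gives $d=O((n_sd)^\alpha)$ for $d=d_{n_s}(\cY)$. So $\Delta_s=O((s4^s)^{\alpha/(1-\alpha)})$. Since $2\alpha/(1-\alpha)<1$, the series $\sum_ss2^{-s}\Delta_s$ converges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mat}]
Use the partition of Lemma~\ref{lem:matern} with $n=n_s$, and the Mat\'ern fallback of Lemma~\ref{lem:fall}. Choose a constant $c'$ such that $\bar d_s=\lceil c'\ln(2n_s)\rceil$ bounds $d_{n_s}(C)$ on all cells. Put
\[
\Delta_s=M_{n_s}\bar d_s,\qquad\Gamma_s=\max\big\{M_{n_s}\bar d_s^{\,2},\ \lceil2^{s/(1-\zeta)-2s}\rceil\big\}.
\]
Up to factors polynomial in $s$ and $A$, the number $\Delta_s$ has order $2^{s/\nu}$. Since $1/(1-\zeta)\ge2+1/\nu$, the number $n_s\Gamma_s$ has order $2^{s/(1-\zeta)}$ in the same sense. For $2^m\le2N$, the definition of $S_m$ therefore gives
\[
2^m\eps_{S_m}=\tO(2^{m\zeta}),\qquad\Delta_{S_m}=\tO(2^{m(1-\zeta)/\nu}).
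\]
Now apply Theorem~\ref{thm:main}, noting that $(1-\zeta)/\nu\le\zeta_0$ and that $\sum_ss2^{-s}\Delta_s<\infty$ when $\nu>1$.
\end{proof}

\section{Lower Bounds}
In this section $D=1$, both norm bounds equal $1$, and all noise is independent standard Gaussian. Fix $N$ and $L$. Call an algorithm \emph{$\mathsf R$-good} if $\PP(R_N\le\mathsf R)\ge3/4$ on every instance $(f,g)$ for which $L$ is feasible. With $\delta\le1/4$, \system is good with the regret bounds above.

We use the standard change of measure. Let two instances differ only in their latency functions $f_0$ and $f_1$. Let $\mathcal B$ be an event determined by the history up to a stopping time $\varsigma\le N$ together with the next decision. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:kl}
|\PP_0(\mathcal B)-\PP_1(\mathcal B)|\le\tfrac14\qquad\text{whenever}\qquad
\mathrm{KL}:=\tfrac12\,\mathbb E_0\sum_{t\le\varsigma}(f_0-f_1)^2(x_t)\le\tfrac18.
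\end{equation}

\subsection{Mat\'ern Kernels}
\begin{theorem}\label{thm:lower}
Let $k$ be Mat\'ern-$\nu$ on $[0,1]$. For a small enough constant $c>0$, let $g(x)=c(1-x)$.
\begin{itemize}
\item[(a)] Let $\nu\le1$, $f_0(x)=cx$, and $N^{\zeta_0}\le\mathsf R\le cN/12$. For every $L\in[0,c/2]$, every $\mathsf R$-good algorithm has $V_N=\Omega((N/\mathsf R)^{1/\nu})$ on $(f_0,g)$ with probability at least $1/2$.
\item[(b)] For every $\nu>0$ there are a fixed function $f_0$ and a fixed strictly feasible target with the following property. If $\mathsf R=o(N/\ln^2N)$, then for large $N$ every $\mathsf R$-good algorithm has $V_N=\Omega(N^{\zeta_0}/\ln^2N)$ on $(f_0,g)$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) matches Corollary~\ref{cor:mat}(b), up to logarithms, on an interval of targets and for every $\zeta$. At $\nu=1$ we have $\gamma_N=\tO(N^{1/3})$, so the threshold $1/3$ in Corollary~\ref{cor:gen}(d) cannot be raised. Part (b) matches the violation in Corollary~\ref{cor:mat}(a), and shows that ``almost every'' cannot be replaced by ``every strictly feasible''.
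\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The RKHS is the Sobolev space $H^{\nu+1/2}([0,1])$ with an equivalent norm, so it contains all smooth functions. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. By scaling, $\|\psi((\cdot-z)/h)\|_k\le C_\psi h^{-\nu}$ for $h\le1$. Choose $c\le1$ so that $6C_\psi c\le1$, $\|g\|_k\le1$, and the functions $f_0$ used below have norm at most $1/2$.

\emph{A counting bound.}
Let $f_0$ be nondecreasing. Suppose that $y\ge0$ and $a,\eps>0$ satisfy
\[
y+2a\le1,\qquad f_0(y+2a)\le L+\eps,\qquad h:=(2C_\psi\eps)^{1/\nu}\le a,\qquad\mathsf R\le caN/2.
\]
Let $N_y$ be the number of rounds with $x_t>y$. We claim that
\begin{equation}\label{eq:count}
\PP_0(N_y\ge q)\ge\tfrac12,\qquad\text{where }q:=\min\{aN/2,\ a/(8h\eps^2)\}.
\end{equation}

Place $\lfloor a/h\rfloor\ge a/(2h)$ disjoint bumps $\psi_j$ of width $h$ in $[y+a,y+2a]$, and put $f_j=f_0-\eps\psi_j$. Then $\|f_j\|_k\le1$, and the center of bump $j$ is feasible under $f_j$. Under $f_j$ we therefore have
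\[
R_N\ge c\sum_t(y+a-x_t)\ge c(aN-N_y).
\]
Goodness gives $\PP_j(N_y\ge q)\ge3/4$.

Stop just before the $\lceil q\rceil$th decision above $y$, or at time $N$. Fewer than $q$ observations have then been taken above $y$, so the divergences for the different $j$ sum to at most $q\eps^2/2$. One of them is at most $q\eps^2h/a\le1/8$. Now \eqref{eq:kl} proves \eqref{eq:count}.

\emph{Part (a).}
Take $a=2\mathsf R/(cN)\le1/6$, $y=L/c+a$, and $\eps=3ca$. Then $h\le a^{1/\nu}\le a$. Each decision above $y$ violates the SLA by at least $ca$. With probability at least $1/2$,
\[
V_N\ge caq=\Omega\big(\min\{a^2N,a^{-1/\nu}\}\big).
\]
Since $a\ge N^{-\nu/(2\nu+1)}$, the minimum equals $a^{-1/\nu}$.

\emph{Part (b).}
Let $\chi(t)=\operatorname{sgn}(t)e^{-1/|t|}$ with $\chi(0)=0$. This function is smooth and increasing. Take $f_0(x)=c(1+\chi(x-\frac12))$ and $L=c$. Put
\[
\theta=N^{-\nu/(2\nu+1)},\qquad t_0=1/\ln(1/\theta),\qquad y=\tfrac12+t_0,\qquad a=t_0^2,\qquad\eps=ce^2\theta.
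\]
Since $1/(t_0+2t_0^2)\ge1/t_0-2$, we have $f_0(y+2a)\le L+\eps$. The other conditions hold for large $N$. Each decision above $y$ violates the SLA by at least $c\theta$. Also $h\eps^2=\Theta(1/N)$, so $q=\Omega(aN)$. With probability at least $1/2$, it follows that $V_N=\Omega(\theta aN)=\Omega(N^{\zeta_0}/\ln^2N)$.
\end{proof}

\subsection{General Kernels}
\begin{theorem}\label{thm:price}
Let $c=1/100$, let $d\ge1$ be an integer, and let $\sqrt N\le\mathsf R\le\min\{cd\sqrt{N/\ln N},\,N/32\}$. There are a kernel of rank at most $2d+1$ on at most $N$ points, an instance, and a set of feasible targets $L$ of measure at least $1/16$ with the following property. At each of these targets, every $\mathsf R$-good algorithm has $V_N>cN/\mathsf R$ with probability at least $1/4$.
\end{theorem}

\begin{remark}
Here $\gamma_N=O(d\ln N)$, and the kernel depends on $N$. Take $d=\lceil N^{1/10}\rceil$. Regret at most $cd\sqrt{N/\ln N}$ then forces violation $\Omega(N^{2/5})$ on a constant fraction of the targets. With a large constant $\rho$, Corollary~\ref{cor:gen} gives regret $\tO(d\sqrt N)$ and violation $\tO(N^{1/5})$ outside an arbitrarily small fixed fraction. So the regret in that corollary cannot be lowered to $\tO(\sqrt{N\gamma_N})$ uniformly over kernels while keeping its part (b).
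\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $J=\lfloor N/(16\mathsf R)\rfloor\ge2$ and $\eps=1/(4J)$, so that $4\mathsf R/N\le\eps\le8\mathsf R/N$. There are unit vectors $a_1,\dots,a_J\in\mathbb R^{2d}$ with
\[
\langle a_i,a_j\rangle=0\ \ (0<|i-j|\le d),\qquad\langle a_i,a_j\rangle^2\le2\ln(2J)/d\ \ (i\ne j).
\]
To construct them, draw each $a_j$ uniformly from the unit sphere of a $d$-dimensional subspace orthogonal to its last $d$ predecessors. The spherical cap bound $\PP(|\langle a_i,a_j\rangle|>t)\le2e^{-dt^2/2}$ and a union bound over $i<j$ show that each step succeeds with positive probability.

On $\cY=\{1,\dots,J\}$ use the features $\phi(j)=(j/J,a_j)/\sqrt2$. Let $f_0(j)=j\eps$ and $g=-f_0$. The targets are $L\in[j_0\eps,(j_0+\frac12)\eps]$ for $1\le j_0<J$, of total measure $(J-1)\eps/2\ge1/16$. Fix one, and let $f_1(j)=f_0(j)-\eps\langle a_{j_0+1},a_j\rangle$. All three functions have squared norm at most $1/8+2\eps^2\le1$.

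Put $X_+=\eps\sum_t(x_t-j_0)^+$, $X_-=\eps\sum_t(j_0-x_t)^+$, and $\mathsf V=cN/\mathsf R\le\mathsf R$. Consider the event
\[
\mathcal B=\{X_+\le2\mathsf V,\ X_-\le3\mathsf R\}.
\]
Under $f_1$ the decision $j_0+1$ is feasible, so $R_N\ge\eps N-X_+\ge2\mathsf R$ on $\mathcal B$. Hence $\PP_1(\mathcal B)\le1/4$.

Stop just before the first decision that would make $\mathcal B$ fail, or at time $N$. Up to then, at most $2\mathsf V/\eps$ decisions exceed $j_0$, and at most $3\mathsf R/(d\eps)$ decisions are at most $j_0-d$. At all other decisions $f_0=f_1$. Therefore
\[
\mathrm{KL}\le\eps\mathsf V+3\eps\mathsf R\ln(2J)/d^2\le8c+24c^2\le1/8,
\]
and \eqref{eq:kl} gives $\PP_0(\mathcal B)\le1/2$.

Under $f_0$ we have $R_N=X_--X_+$ and $V_N\ge X_+/2$. So $\{R_N\le\mathsf R,\ V_N\le\mathsf V\}\subseteq\mathcal B$, and $\PP_0(V_N\le\mathsf V)\le1/2+1/4$.
\end{proof}

\section{Conclusion}
For almost every SLA target, the hard violation in online SLA decomposition can be reduced from $\tO(\gamma_N\sqrt N)$ to $\tO(\gamma_N)$ at only a logarithmic cost in regret. For linear, squared exponential, and Mat\'ern kernels with $\nu>1$, violations stop after finitely many rounds. For Mat\'ern kernels the regret is optimal up to logarithms, and the condition $\nu>1$ is necessary. These results are statistical. We have not optimized the logarithmic factors or run experiments, and an efficient way to find admissible batches remains open.

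\begin{thebibliography}{99}\small
\bibitem{abbasi} Y. Abbasi-Yadkori. \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2012.
\bibitem{amani} S. Amani, M. Alizadeh, and C. Thrampoulidis. Regret bounds for safe Gaussian process bandit optimization. arXiv:2005.01936.
\bibitem{chen} T. Chen, A. Gangrade, and V. Saligrama. Strategies for safe multi-armed bandits with logarithmic regret and risk. \emph{ICML}, 2022.
\bibitem{odin} D. Cheng, R. K. Sheshadri, A. Kak, N. Choi, X. Zhou, and B. Ji. Odin: Effective end-to-end SLA decomposition for 5G/6G network slicing via online learning. \emph{MobiHoc}, 2025.
\bibitem{chowdhury} S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. \emph{ICML}, 2017.
\bibitem{clarke} F. H. Clarke. A new approach to Lagrange multipliers. \emph{Mathematics of Operations Research}, 1976.
\bibitem{fiez} T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. \emph{NeurIPS}, 2019.
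\bibitem{gangrade} A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. arXiv:2209.13694.
\bibitem{guo} H. Guo, Q. Zhu, and X. Liu. Rectified pessimistic-optimistic learning for stochastic continuum-armed bandit with constraints. arXiv:2211.14720.
\bibitem{janz} D. Janz, D. R. Burt, and J. Gonz\'alez. Bandit optimisation of functions in the Mat\'ern kernel RKHS. \emph{AISTATS}, 2020.
\bibitem{kobayashi} M. Kobayashi, A. Suzuki, R. Kawahara, and M. Kobayashi. Contextual bandit-based decomposition of network slice requirements under cumulative resource budget constraints. arXiv:2609.09624.
\bibitem{li} Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. \emph{AISTATS}, 2022.
\bibitem{liu} Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: Generalization to H\"older space. \emph{AISTATS}, 2021.
\bibitem{ma} C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
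\bibitem{russo} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem{scarlett} J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010.
\bibitem{sui} Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. \emph{ICML}, 2015.
\bibitem{vakilisimple} S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D.-S. Shiu. Optimal order simple regret for Gaussian process bandits. \emph{NeurIPS}, 2021.
\bibitem{vakiligain} S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.
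\bibitem{xu} W. Xu, Y. Jiang, B. Svetozarevic, and C. Jones. Constrained efficient global optimization of expensive black-box functions. \emph{ICML}, 2023.
\bibitem{zhou} X. Zhou and B. Ji. On kernelized multi-armed bandits with constraints. \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
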